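# Bounded Happiness: Sharp Limits on Improving the L-lag Coupling Bound from Meeting-Time Tails

Claude

*Autonomous unpublished manuscript*

**Abstract:** L-lag coupling turns the meeting time of two Markov chains into a bound on the total variation error of an MCMC iterate. Craiu and Meng sharpened this bound with control variates and asked whether theirs is the best possible. We answer the question for Markovian couplings, among bounds that depend on the sampler only through the tail probabilities of the meeting time and are nondecreasing in them. The answer depends on how the chains start. If the starting points may be arbitrarily dependent, their bound, truncated at one, is optimal. If they are independent, it is not, and we give two bounds that can be strictly smaller in the nonvacuous range. The largest possible factor of improvement is then exactly $\max\{e/(e-1),\,3-2/L\}$. For a fixed starting point it is $\max\{e/(e-1),\,L\}$. These constants allow a meeting before the first coupled move. If such meetings are not counted, both factors remain $e/(e-1)$ at $L=1$ and tend to 3 as $L$ grows. No improvement is possible for geometric meeting times. At lag one with independent starts, the existing bound is optimal at all late iterations if and only if the meeting time has bounded mean residual life.

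## 1. If the Bound Cannot Be Exact, Can It Be Best Possible?

### 1.1 L-lag Coupling – What Does a Meeting Time Tell Us?

The lagged couplings of Glynn and Rhee (2014) and Jacob, O'Leary and Atchadé (2020) were designed to remove the bias of Markov chain Monte Carlo (MCMC). As developed by Biswas, Jacob and Vanetti (2019), they also bound it.

Let $P$ be a Markov kernel on a standard Borel space, and suppose that $\pi_t=\pi_0P^t$ converges to $\pi$ in total variation. Write $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$ and $d_k=\|\pi_k-\pi\|$. Let $\bar P$ be a coupling of $P$ with itself that keeps equal states equal.

An *L-lag scheme* draws $(X_0,Y_0)$ with both marginals $\pi_0$, moves $X$ alone for $L\ge1$ steps, and then moves $(X_{t+L},Y_t)$ by $\bar P$. Set
$$T=\min\{t\ge0: X_{t+L}=Y_t\},$$
so that the usual meeting time is $\tau=T+L$. If $\Pr(T>t)\le a_t$ for all $t$, then $\|\pi_{t+L}-\pi_t\|\le a_t$. The triangle inequality gives the bound of Biswas et al. (2019),
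$$d_k\le D_k:=\sum_{j\ge0}a_{k+jL}.\tag{1.1}$$
When $a_t=\Pr(T>t)$, this equals $\mathrm E[J]$, where $J=\max\{0,\lceil (T-k)/L\rceil\}$.

### 1.2 Control Variates – The Last Word?

Craiu and Meng (2022) used control variates to obtain
$$d_k\le B_k:=\sum_{j\ge1}\min\{\Pr(J\ge j),\Pr(J\le j)\}\le D_k.$$
They closed by asking whether $B_k$ can be improved without further conditions.

In their Ising experiment, the gain was visible only where both bounds exceeded one. There is a simple reason. If $B_k<D_k<\infty$, there is a largest $m\ge1$ with $\Pr(J\le m)<\Pr(J\ge m)$. The terms $m$ and $m+1$ of $B_k$ then add up to $\Pr(J\le m)+\Pr(J\ge m+1)=1$. Hence
$$\min\{1,B_k\}=\min\{1,D_k\}.\tag{1.2}$$

The bound (1.1) remains the standard one (Atchadé and Jacob, 2024), and Papp and Power (2026) study its estimation and its limit as $L\to\infty$. Other diagnostics gather more information by coupling many chains (Johnson, 1996; Corenflos and Dau, 2025; Phan et al., 2026). We know of no earlier bound that improves on (1.2) using only the law of $T$, and of no earlier result limiting such improvements.

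### 1.3 Three Ways to Start – Three Different Answers

Call $a=(a_t)_{t\ge0}$ a *tail* if it is nonincreasing, summable, and takes values in $[0,1]$. A scheme *obeys* $a$ if $\Pr(T>t)\le a_t$ for all $t$. From now on, $B_k$ and $D_k$ are computed from the law whose tail is $a$.

The pair $(X_0,Y_0)$ may be *arbitrary*, as in Atchadé and Jacob (2024). It may be *independent*, as in Biswas et al. (2019). It may also be *fixed*, meaning that $\pi_0$ is a point mass. Let
$$U_k^{\rm arb}\ \ge\ U_k^{\rm ind}\ \ge\ U_k^{\rm fix}$$
be the suprema of $d_k$ over the L-lag schemes of each kind that obey $a$. Each is the smallest valid bound for its class among functions of $(k,L,a)$ that are nondecreasing in $a$. The room for improvement in class $\bullet$ is therefore
$$\Gamma^\bullet(L)=\sup\frac{\min\{1,B_k\}}{U_k^\bullet},$$
where the supremum is over all $k\ge0$ and all tails with $a_k>0$.

**Theorem 1.** *For every $L\ge1$,*
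$$\Gamma^{\rm arb}(L)=1,\qquad \Gamma^{\rm ind}(L)=\max\Big\{\frac e{e-1},\,3-\frac2L\Big\},\qquad \Gamma^{\rm fix}(L)=\max\Big\{\frac e{e-1},\,L\Big\}.$$

Like Craiu and Meng, we allow $\tau=L$. Biswas et al. require $\tau>L$, which amounts to taking $a_0=1$. Under that convention the last two constants are still $e/(e-1)$ at $L=1$. Both are then at most $3-2/L$ for $L\ge2$, and both tend to 3 (Remark 3).

Section 2 derives two new bounds for independent starts. Section 3 constructs the chains that limit any improvement, and gives conditions under which no improvement exists. The examples of Section 4 show that the new bounds reach those limits, which completes the proof of Theorem 1. Section 5 lists what remains open.

## 2. Theoretical Gains from Starting Independently

Throughout this section, the scheme has independent starts and obeys the tail $a$.

### 2.1 Gluing Lagged Pairs: What the Triangle Inequality Misses

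The terms of (1.1) can be realized on one probability space, where they turn out to be partly independent. We start chains at successively earlier times, as in Propp and Wilson (1996), and compose pairwise couplings, as in Bubley and Dyer (1997). This is only a proof device and needs no extra simulation.

**Lemma 1.** *For each $n\ge1$ there are processes $Z^j=(Z^j_t)_{t\ge-jL}$, $0\le j\le n$, such that:*

*(i) for $j<n$, the pair $(Z^{j+1},Z^j)$, with each chain read from its own starting time, is a copy of $(X,Y)$;*

*(ii) for $i<n$, the paths $(Z^0,\dots,Z^i)$ are independent of $(Z^j_{-iL})_{j>i}$.*

*Proof.* Disintegrate
$$\bar P((x,y),dx'\,dy')=P(y,dy')\,Q(x,y,y';dx').$$
Draw the starting points independently from $\pi_0$. In the step from $t$ to $t+1$, the running chain with the smallest index moves by $P$. The others follow in increasing order of index, with
$$Z^{j+1}_{t+1}\sim Q(Z^{j+1}_t,Z^j_t,Z^j_{t+1};\cdot).$$
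Each draw uses its own independent uniform variable.

By induction on the index, given the history up to time $t$, every running chain moves by $P$ and every adjacent running pair moves by $\bar P$. This proves (i).

The paths $Z^0,\dots,Z^i$ use only their own starting points and uniforms. None of these is used to produce $Z^j_t$ for $j>i$ and $t\le-iL$. This proves (ii). ∎

For $s\ge0$, the pair $(Z^n_0,Z^n_s)$ has law $\pi_{nL}(dx)P^s(x,dy)$, whereas $(Z^n_0,Z^0_s)$ has law $\pi_{nL}\otimes\pi_s$. The two pairs differ with probability at most $D_s$. Letting $n\to\infty$ gives
$$\int\pi(dx)\,\|P^s(x,\cdot)-\pi_s\|\le D_s.\tag{2.1}$$

### 2.2 Deriving a Recursive Bound

In the setting of Lemma 1, (1.1) is a union bound. Partial independence lets us replace it by a recursion of the kind used in the Lovász local lemma (see Shearer, 1985). Set $w_0=1$ and, for $j\ge0$,
$$c_j=\min\Big\{a_{k+jL},\ \min_{1\le i<j}a_{(j-i)L}\,w_i\Big\},\qquad w_{j+1}=\max\{0,\,w_j-c_j\},\tag{2.2}$$
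where an empty minimum is ignored. Let $C_k=1-\lim_jw_j$.

**Theorem 2.** *With independent starts, $d_k\le C_k\le\min\{1,B_k\}$ for all $k\ge0$ and $L\ge1$.*

*Proof.* We have $C_k\le1$ and $C_k\le\sum_jc_j\le D_k$, so the second inequality follows from (1.2).

For the first, fix $n$ and let $v_j=\Pr(Z^0_k=\dots=Z^j_k)$. For $j<n$,
$$v_j-v_{j+1}=\Pr(Z^0_k=\dots=Z^j_k\ne Z^{j+1}_k)\le a_{k+jL}.$$
Chains that meet stay together. So, for $1\le i<j$, this event is contained in
$$\{Z^0_k=\dots=Z^i_k\}\cap\{Z^j_{-iL}\ne Z^{j+1}_{-iL}\}.$$
Lemma 1 then also gives $v_j-v_{j+1}\le a_{(j-i)L}\,v_i$.

Suppose inductively that $w_j>0$ and
$$1=v_0/w_0\le\dots\le v_j/w_j=:\kappa.$$
The two estimates give $v_j-v_{j+1}\le\kappa c_j$, so $v_{j+1}\ge\kappa(w_j-c_j)$. Either the induction continues, or $w_{j+1}$ and all later terms vanish. In both cases $v_n\ge w_n$. Therefore $\|\pi_k-\pi_{k+nL}\|\le1-w_n$, and we let $n\to\infty$. ∎

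*Remark 1:* The bound $C_k$ needs no input beyond the law of $T$. Unlike $B_k$, it can use the tail of $T$ before time $k$.

### 2.3 A Second Bound: When Slow Meetings Are Rare

A different gain is available when $L\ge2$ and the chains nearly always meet quickly. Informally, a slow meeting then comes from a rare long excursion, which can arise in two ways.

- An excursion caused by a bad start is counted twice in the tail of $T$, because either chain can suffer it.
- An excursion that can begin at any time is counted about $L$ times, once for each step that $X$ takes alone.

The first kind gives $\pi_k$ too much mass on unusual states, and the second gives it too little. The distance $d_k$ is therefore governed by the larger of the two effects.

**Theorem 3.** *Suppose the starts are independent. For every integer $r\ge0$ with $L\ge2r$ and $k\ge L+2r$,*
$$d_k\le\max\Big\{\frac{a_r}2,\ D_{k+1}+\frac{2r+1}{L-r}\,a_r\Big\}+32L\,D_r^{4/3}.\tag{2.3}$$
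*If the start is fixed and $r=0$, the entry $a_r/2$ may be omitted.*

*Proof.* We may assume $0<D_r\le1$. Put $\delta=D_r^{1/3}$, so that $d_t\le\delta^3$ for $t\ge r$. Define
$$W=\{x:\|P^r(x,\cdot)-\pi\|>\delta\}.$$
By (2.1), $\int\pi(dx)\|P^r(x,\cdot)-\pi\|\le2\delta^3$, so $\pi(W)\le2\delta^2$. Hence, for $t\ge r$ and $x\notin W$,
$$\pi_t(W)\le3\delta^2,\qquad\|P^t(x,\cdot)-\pi\|\le\delta,\qquad P^t(x,W)\le3\delta.\tag{2.4}$$
Let $n=k-2r+1$, which exceeds $L$, and let $(V_t)$ be a stationary $P$-chain. Set
$$I=\Pr(X_r,\dots,X_{k-r}\in W),\qquad S_m=\Pr(V_1,\dots,V_m\in W),\qquad\ell=S_n-S_{n+1}.$$

*Step 1: reduction to long excursions.* Take the Jordan decomposition $\pi_r-\pi=\mu^+-\mu^-$. Then $\mu^+\le\pi_r$, $\mu^-\le\pi$, and both have mass $d_r\le\delta^3$.

Run the chain for $k-r$ steps from $\mu^\pm$, and let $H\ge0$ be its first time outside $W$. Let $\nu^\pm$ be the part of $\mu^\pm P^{k-r}$ contributed by $\{H>k-2r\}$. The masses satisfy $|\nu^+|\le I$ and $|\nu^-|\le S_n$.

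On $\{H\le k-2r\}$, at least $r$ steps remain after $H$. By the strong Markov property and (2.4), $\mu^\pm P^{k-r}$ is within $\delta^4$ of $\nu^\pm+(d_r-|\nu^\pm|)\pi$. Thus, for any set $A$,
$$\pi_k(A)-\pi(A)\le|\nu^+|\,(1-\pi(A))+|\nu^-|\,\pi(A)+2\delta^4,$$
and so
$$d_k\le\max\{I,S_n\}+2\delta^4.\tag{2.5}$$

*Step 2: excursions in equilibrium.* By stationarity,
$$S_m-S_{m+1}=\Pr(V_0\notin W;\ V_1,\dots,V_m\in W),$$
which is nonincreasing in $m$. By (2.1),
$$S_{k+2}\le\Pr(V_0\in W,\ V_{k+1}\in W)\le\pi(W)\pi_{k+1}(W)+D_{k+1}.$$
Since $k+2-n=2r+1$, we obtain
$$S_n\le D_{k+1}+(2r+1)\ell+6\delta^4.\tag{2.6}$$

*Step 3: excursions delay the meeting.* Define
$$F_r=\{X_r,\dots,X_{k-r}\in W\},\qquad F'=\{Y_r,\dots,Y_{k-r}\in W\},$$
$$F_t=\{X_{t-1}\notin W;\ X_t,\dots,X_{t+n-1}\in W\}\quad(t>r).$$
The first two events have probability $I$. For $t>r$, the function $x\mapsto\Pr(F_t\mid X_{t-1}=x)$ takes values in $[0,3\delta]$ by (2.4), and its $\pi$-integral is $\ell$. Hence $|\Pr(F_t)-\ell|\le3\delta^4$.

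For $r\le t\le L$, the event $F_t$ keeps $X$ in $W$ from time $t$ to time $k-r\ge L+r$. These events are therefore disjoint. On their union $F$, both $X_L$ and $X_{L+r}$ lie in $W$.

Let $N=\{X_L\in W,\ Y_r\in W\}$. Because the starts are independent, $Y_r$ is independent of $X_L$, so $\Pr(N)\le9\delta^4$. We now have two observations.

- On $F\setminus N$, we have $X_{L+r}\in W$ and $Y_r\notin W$. So $T>r$, and $F'$ fails.
- On $(F'\setminus N)\cap\{T\le r\}$, we have $X_L\notin W$ and $X_{L+r},\dots,X_{L+k-r}\in W$. So one of $F_{L+1},\dots,F_{L+r}$ occurs. If $r=0$, this case is impossible.

The first observation gives
$$a_r\ge\Pr(F\setminus N)\ge I+(L-r)(\ell-3\delta^4)-9\delta^4,$$
whence $\ell\le a_r/(L-r)+12\delta^4$. The two together give
$$a_r\ge\Pr(F\setminus N)+\Pr(F'\setminus N)-r(\ell+3\delta^4)\ge2I+(L-2r)\ell-(3L+18)\delta^4,$$
whence $I\le a_r/2+11L\delta^4$. Substituting in (2.5) and (2.6), and using $2r+1\le2L$, proves (2.3).

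Finally, if the start is fixed and $r=0$, then $I\le\pi_0(W)=\pi_0(W)^2\le9\delta^4$. ∎

## 3. Theoretical Limits on Any Gain

### 3.1 Two Obstacles: A Countdown and a Queue

The *countdown* is the chain $x\mapsto\max\{x-1,0\}$ on the nonnegative integers, with $\pi=\delta_0$.

The *queue* is an infinite-server queue in which a customer's departure may depend on later arrivals. Let $(\xi_i)_{i\in\mathbb Z}$ be i.i.d. letters in a standard Borel space. Let $\sigma=\sigma(\xi_0,\xi_1,\dots)$ be a nonnegative integer variable with finite mean. We require it to be a stopping time, meaning that $\{\sigma>s\}$ is determined by $\xi_0,\dots,\xi_s$. Define
$$A_s=\{\sigma(\xi_{-s},\xi_{-s+1},\dots)>s\},$$
so that $\Pr(A_s)=\Pr(\sigma>s)$.

**Lemma 2.** *There is an L-lag scheme with a fixed start such that, for all $t,k\ge0$,*
$$\Pr(T>t)=\Pr(A_t\cup\dots\cup A_{t+L-1}),\qquad d_k=\Pr\Big(\bigcup_{s\ge k}A_s\Big).$$

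*Proof.* Customer $i$ is present at time $t\ge i$ if $\sigma(\xi_i,\xi_{i+1},\dots)>t-i$. Its age is then $t-i$, and its record is the word $(\xi_i,\dots,\xi_t)$. The state of the chain is the set of records of the customers present.

A transition appends a fresh letter to each record, adds the new one-letter record, and deletes the records that have stopped. Start from the empty state at time 0, so that only customers $i\ge1$ appear.

Admitting the customers $i\le0$ as well gives a stationary version, whose state is almost surely finite because $\mathrm E[\sigma]<\infty$. Call its law $\pi$. At time $k$, the two versions differ exactly when the stationary one holds a customer of age at least $k$. Such states have $\pi_k$-probability zero. This gives the formula for $d_k$, and shows that $d_k\to0$.

Couple $X$ and $Y$ by using the same letters. Then $X_{t+L}$ consists of $Y_t$ together with those of the first $L$ customers who are still present. Their ages are $t,\dots,t+L-1$, which gives the formula for $T$. ∎

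**Theorem 4.** *For every tail $a$, every $L\ge1$ and every $k\ge0$,*
$$U_k^{\rm arb}=\min\{1,D_k\},\tag{3.1}$$
$$U_k^{\rm fix}\ge1-(1-a_k)^{1/L}\prod_{j\ge1}(1-a_{k+jL}),\tag{3.2}$$
$$U_k^{\rm ind}\ge1-\sqrt{1-a_k}.\tag{3.3}$$

*Proof.* For (3.1), the upper bound is (1.1). For the lower bound, start the countdown with $\Pr(X_0>t)=\min\{1,D_t\}$. Then $d_k=\min\{1,D_k\}$ for all $k$, and it remains to couple the starts so that the scheme obeys $a$.

Let $f$ and $g$ be the mass functions of $X_0$ and $X_L$, so that $g(x)=f(x+L)$ for $x\ge1$. Let $m=\min\{t:D_t<1\}$. Then $f(x)=0$ for $x<m$, and $f(x)=D_{x-1}-D_x$ for $x>m$. If $m\ge1$, then $f(m)\le D_{m-1}-D_m$. Since $D_t-D_{t+L}=a_t$,
$$f(x)-g(x)\le a_{x-1}-a_x\quad(x\ge1),$$
with equality for $x>m$.

Couple $X_L$ and $Y_0$ maximally, and draw $X_0$ from its conditional law given $X_L$. If $X_L\ne Y_0$, then $g(X_L)>f(X_L)$. This forces $X_L\le m\le Y_0$, so $T=Y_0$. Hence
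$$\Pr(T>t)=\sum_{x>t}\max\{0,f(x)-g(x)\}\le a_t.$$

For (3.2), use Lemma 2 with $\sigma=\xi_0$ and $\Pr(\sigma\le s)=(1-a_s)^{1/L}$. The events $A_s$ are independent, so
$$\Pr(T\le t)=\prod_{s=t}^{t+L-1}(1-a_s)^{1/L}\ge1-a_t,\qquad1-d_k=\prod_{s\ge k}(1-a_s)^{1/L}.$$
Now use $a_s\ge a_{k+jL}$ for $k+(j-1)L<s\le k+jL$.

For (3.3), let $u=1-\sqrt{1-a_k}$. Start two countdowns independently, at $k+1$ with probability $u$ and at 0 otherwise. Then $T\le k+1$ and $\Pr(T=0)\ge(1-u)^2=1-a_k$. The scheme obeys $a$, and $d_k=u$. ∎

*Remark 2:* If $a_0=1$, any scheme obeying $a$ can be modified to have $\Pr(T>t)=a_t$ exactly, without changing its class or decreasing $d_k$. For such tails, our lower bounds therefore apply even to bounds that are not monotone in $a$.

To see this, add a coordinate that starts at a dummy value and is redrawn uniformly on $\mathbb R/\mathbb Z$ at each step. The coupling can choose the difference between the two new coordinates freely without affecting either marginal. Let nonzero differences encode the current time and, once the original coordinates have met, a planned meeting time $T'$. Draw $T'\ge\max\{T,1\}$ with tail $a$ by the quantile coupling with $T$, and set the difference to zero from time $T'$ on.

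### 3.2 Deriving the Upper Limits in Theorem 1

Equations (1.2) and (3.1) give $\Gamma^{\rm arb}(L)=1$.

Let $x=a_k$ and $y=D_{k+L}$, so that $D_k=x+y$. Let $z$ be $U_k^{\rm fix}$ or $U_k^{\rm ind}$. In either case, (3.2) gives
$$1-z\le(1-x)^{1/L}e^{-y}.\tag{3.4}$$
If $L=1$, then $z\ge1-e^{-D_k}\ge(1-e^{-1})\min\{1,D_k\}$, as required.

Let $L\ge2$. Both claimed constants are at least 2, so we may assume $z<1/2$. We then have
$$\log\frac{1-u}{1-z}\le2(z-u)\qquad(0\le u\le z).$$

For a fixed start, put $u=1-(1-x)^{1/L}$. Then $x\le Lu$, and (3.4) gives $u\le z$ and $y\le2(z-u)$. Hence $D_k\le Lz$.

For independent starts, put $u=1-\sqrt{1-x}$. Then $x=2u-u^2$, and $u\le z$ by (3.3). Using (3.4) and $-\log(1-u)\le u+u^2$ for $u\le1/2$,
$$y\le\Big(1-\frac2L\Big)\log\frac1{1-u}+\log\frac{1-u}{1-z}\le\Big(1-\frac2L\Big)(u+u^2)+2(z-u).$$
Therefore
$$D_k\le\Big(3-\frac2L\Big)u+2(z-u)\le\Big(3-\frac2L\Big)z.$$
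So none of the three factors exceeds the value stated in Theorem 1.

### 3.3 Understanding When Nothing Can Be Gained

For a given tail, the existence of a gain depends on how regularly the tail decays. Assume $a_0>0$, and let
$$M=\sup_{t:\,a_t>0}\ \frac1{a_t}\sum_{s\ge t}a_s.$$
For a variable $T$ with tail $a$, this is the supremum of the mean residual life $\mathrm E[T-t\mid T>t]$.

**Theorem 5.**

*(a) If $0<D_k\le1$ and $M>(k+2L)/a_k$, then $U_k^{\rm ind}\le C_k<B_k$.*

*(b) Let $p_t=a_t-a_{t+1}$, and suppose that $p_{t+1}\le\rho\,p_t$ for all $t\ge t_0$, where $0<\rho<1$. Then $U_k^{\rm fix}=D_k$ whenever $D_k-D_{k+1}\le1-\rho$ and either $t_0=0$ or $k\ge t_0+L$. In particular, this holds for all large $k$.*

*(c) Let $L=1$. Then $U_k^{\rm ind}=B_k$ for all large $k$ if and only if $M<\infty$. The same is true of $U_k^{\rm fix}$.*

*Proof.* (a) Here $B_k=D_k$. Suppose $C_k=D_k$. Then $c_j=a_{k+jL}$ for every $j$. Taking $i=1$ in (2.2) gives
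$$a_{k+jL}\le(1-a_k)\,a_{(j-1)L}\qquad(j\ge2).$$
Given $t\ge0$, choose $j$ with $t<(j-1)L\le t+L$. We obtain $a_{t+k+2L}\le(1-a_k)a_t$. Summing over blocks of length $k+2L$ yields $M\le(k+2L)/a_k$, a contradiction.

For (b) and (c), we build queues in which old customers make way for new ones. Each letter $\xi_i$ contains a Bernoulli mark $\beta_i$ and independent auxiliary variables. Let $G=\min\{i\ge1:\beta_i=1\}$, and suppose that
$$\sigma=0\ \text{ if }\beta_0=0,\qquad\sigma\le k+G\ \text{ always}.\tag{3.5}$$
If $s>s'\ge k$ and $A_{s'}$ occurs, then $\beta_{-s'}=1$. Customer $-s$ then has lifetime at most $k+s-s'\le s$, so $A_s$ fails. The events $A_s$, $s\ge k$, are thus disjoint, and Lemma 2 gives
$$d_k=\sum_{s\ge k}\Pr(\sigma>s).\tag{3.6}$$

(b) Put $b_t=D_t-D_{t+1}=\sum_{j\ge0}p_{t+jL}$. For all $t$ we have $b_t+\dots+b_{t+L-1}=a_t$ and $b_t\ge b_{t+L}$. For $t\ge t_0$ we have $b_{t+1}\le\rho b_t$. The condition on $k$ then gives $b_t\ge b_k$ for all $t\le k$.

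If $b_k=0$, then $D_k=0$ and there is nothing to prove. Otherwise let $\Pr(\beta_i=1)=b_k$. Let $\xi_0$ contain a variable $R\in\{1,2,\dots,\infty\}$ with
$$\Pr(R>j)=\frac{b_{k+j}}{b_k(1-b_k)^j}.$$
This is nonincreasing in $j$ because $\rho\le1-b_k$.

The stopping time $\sigma=\beta_0(k+\min\{G,R\})$ satisfies (3.5), and $\Pr(\sigma>s)=b_{\max\{k,s\}}\le b_s$. By Lemma 2 the scheme obeys $a$, and by (3.6) it has $d_k=D_k$.

(c) If $M=\infty$, then every $a_k$ is positive, and (a) applies to all large $k$.

Suppose $M<\infty$. We may assume that every $a_t$ is positive, since otherwise $D_k=0$ eventually. Fix an integer $m\ge2M$. Since $m\,a_{t+m}\le Ma_t$, we have $a_{t+m}\le a_t/2$ for all $t$.

For all large $k$, we have $k\ge2m$, and there is $\alpha\in(0,a_m]$ with $\alpha(1-\alpha)^m=a_k$ and $(1-\alpha)^m\ge1/2$. Let $\Pr(\beta_i=1)=\alpha$, and let $\xi_0$ contain a variable $R$ with the nonincreasing tail
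$$\Pr(R>j)=\frac{a_{k+jm}}{a_k(1-\alpha)^{jm}}.$$
Define $\sigma$ in three cases.

- If $\beta_0=0$, set $\sigma=0$.
- If $\beta_0=1$ and $G\le m$, set $\sigma=m$.
- Otherwise put $K=\min\{R,\lceil G/m\rceil-1\}\ge1$. Using a further uniform variable in $\xi_0$, draw $\sigma$ from the law with tail $a$, conditioned on the interval $(k+(K-1)m,\ k+Km]$.

The probability that the third case occurs with $K>j$ is
$$\alpha(1-\alpha)^{(j+1)m}\Pr(R>j)=a_{k+jm}.$$
Hence $\Pr(\sigma>s)$ equals $\alpha$ for $s<m$, equals $a_k$ for $m\le s\le k$, and equals $a_s$ for $s\ge k$.

For $s\le k$, the event $\{\sigma>s\}$ is determined by $\xi_0,\dots,\xi_{\min\{s,m\}}$. For $k+(j-1)m<s\le k+jm$ with $j\ge1$, it is determined by the letters up to index $(j+1)m\le s$. So $\sigma$ is a stopping time, and it satisfies (3.5). The scheme obeys $a$, and (3.6) gives $d_k=D_k$. ∎

## 4. Examples That Reach the Limits

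### 4.1 No Gain at All: The Geometric Case

Craiu and Meng compare $B_k$ with $D_k$ for the tail $a_t=q^{t+1}$, $0<q<1$. Here $D_k-D_{k+1}=(1-q)D_k$. Theorem 5(b), with $t_0=0$ and $\rho=q$, therefore applies exactly when $D_k\le1$. If $D_k>1$, it applies to the smaller tail $a/D_k$. Thus, for all $q$, $k$ and $L$,
$$U_k^{\rm fix}=U_k^{\rm ind}=U_k^{\rm arb}=\min\Big\{1,\ \frac{q^{k+1}}{1-q^L}\Big\}.$$

### 4.2 The Factor $e/(e-1)$: A Two-Point Meeting Time

Let $L=k=1$, and let $a$ be the tail of a variable equal to $m+1$ with probability $\epsilon\in(0,1/4)$ and to 1 otherwise. Then $B_1=D_1=m\epsilon$.

The recursion (2.2) reads $w_1=1-\epsilon$ and $w_{j+1}=w_j-\epsilon w_{j-1}$ for $1\le j<m$, and it is constant afterwards. With $\lambda=(1+\sqrt{1-4\epsilon})/2$, its solution gives
$$C_1=1-\frac{\lambda^{m+2}-(1-\lambda)^{m+2}}{2\lambda-1}.\tag{4.1}$$

This value is optimal. Take Bernoulli$(\lambda)$ letters in Lemma 2, and let $\sigma=m+1$ if $(\xi_0,\xi_1)=(1,0)$ and $\sigma=1$ otherwise. This pattern is a familiar extremal example for one-dependent events (see Liggett, Schonmann and Stacey, 1997). Since $\lambda(1-\lambda)=\epsilon$, the meeting time has tail exactly $a$. Moreover, $1-d_1$ is the probability that $m+1$ letters avoid the pattern, namely
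$$\sum_{i=0}^{m+1}\lambda^i(1-\lambda)^{m+1-i}=1-C_1.$$
Hence $U_1^{\rm fix}=U_1^{\rm ind}=C_1$.

For $\epsilon=0.01$ and $m=100$, the existing bounds equal 1, whereas $C_1\approx0.638$. With $\epsilon=1/m$ and $m\to\infty$, (4.1) tends to $1-1/e$. Together with Section 3.2, this proves Theorem 1 for $L=1$.

### 4.3 The Factors $3-2/L$ and $L$: Rare Slow Meetings

Fix $r\ge0$ and $L\ge5r+2$, so that $\theta=(2r+1)/(L-r)\le1/2$. Fix $k\ge L+2r$, and let
$$a_t=\begin{cases}1,&t<r,\\ \epsilon,&r\le t\le k,\\ (\tfrac12-\theta)\epsilon,&k<t\le k+L,\\ 0,&t>k+L.\end{cases}$$
Then $D_k=(\tfrac32-\theta)\epsilon$, $D_{k+1}=(\tfrac12-\theta)\epsilon$, and $D_r=O(\epsilon)$ as $\epsilon\to0$. Both entries of the maximum in (2.3) equal $\epsilon/2$. Hence $U_k^{\rm ind}\le\epsilon/2+O(\epsilon^{4/3})$, and
$$\liminf_{\epsilon\to0}\frac{\min\{1,B_k\}}{U_k^{\rm ind}}\ge3-2\theta.\tag{4.2}$$
Taking $r=0$ gives $\Gamma^{\rm ind}(L)\ge3-2/L$ for every $L\ge2$.

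For a fixed start, take $k\ge L$, with $a_t=\epsilon$ for $t\le k$ and $a_t=0$ afterwards. Then $D_k=\epsilon$, whereas the last part of Theorem 3 gives $U_k^{\rm fix}\le\epsilon/L+O(\epsilon^{4/3})$. Thus $\Gamma^{\rm fix}(L)\ge L$. This completes the proof of Theorem 1. ∎

*Remark 3:* Suppose only tails with $a_0=1$ are allowed. Section 4.2 is unaffected. Taking $r=1$ in (4.2) gives a factor of at least $3-6/(L-1)$ for $L\ge7$, for independent and hence for fixed starts.

In the other direction, (3.3) now holds for fixed starts too. For $k=0$ it follows from (3.2). For $k\ge1$, add to the countdown a starting state that jumps to $k$ with probability $1-\sqrt{1-a_k}$ and to 0 otherwise. Section 3.2 then bounds both factors by $3-2/L$ for $L\ge2$. So both tend to 3, and the factor $L$ depends on counting meetings at $\tau=L$.

## 5. Is There Anything Left to Gain?

With independent starts, no bound that is monotone in the meeting-time tail can be as small as one third of a positive $\min\{1,B_k\}$. For the regularly decaying tails of Theorem 5(b), there is eventually no gain at all. Larger gains must come from a better coupling, from recording more than the meeting time, or from further knowledge of the sampler.

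Three questions remain. First, we have found the worst-case ratio exactly, but we know $U_k^{\rm ind}$ itself only for some tails. Second, the remainder in (2.3) is small enough to identify the sharp constants but too large for routine use, so a practical version would be welcome. Third, our extremal chains are artificial, and we have not required them to be reversible. We do not know how Theorem 1 changes under that restriction.
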